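# Does Optimal Membership Inference Need More than a Scalar Recursion?

Claude

*Autonomous unpublished manuscript*

## Abstract

Membership inference measures how much a trained model discloses about individual training records. Suri, Zhang and Evans (2024) derived the optimal membership score in a local Gaussian model of stochastic gradient descent (SGD) with momentum, and based their Inverse Hessian Attack on it. Their derivation imports the solution of a matrix equation for the stationary covariance of SGD and then expands the full log-density of the parameters. We give a short, self-contained proof of the same theorem under the same assumptions. One rearrangement of the update rule gives the covariance, and one identity for quadratic forms gives all five terms of the score. The argument also shows when the loss alone determines the score, and how the score changes when weight decay is treated exactly.

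## 1 Introduction

A model trained on private data can reveal which records it was trained on (Shokri et al., 2017). Auditors estimate this risk by running membership inference attacks. A failed attack says little unless it is close to the best possible one, so it is useful to know the optimal attack and exactly what its optimality rests on.

Sablayrolles et al. (2019) showed that when the parameters follow a Boltzmann distribution, the optimal attack uses them only through the loss. Suri et al. (2024) replaced that distribution with a Gaussian model of the stationary state of discrete-time SGD. Their main result (their Theorem 3.2) expresses the optimal score through the loss and four inverse-Hessian terms, which are computed with *white-box* access.

Their derivation is the only one we know of, and it has several stages. It starts from the stationary covariance of Liu et al. (2021), obtained from a matrix equation for general noise. It substitutes the noise covariance of Ziyin et al. (2022), inverts the result with the Sherman–Morrison formula, and discards the rank-one correction. It then proves a separate theorem for the log-density, including its determinant, and subtracts two copies of that expression.

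**Contributions.** We prove the theorem directly from the update rule, for all the learning rates, momenta and regularization strengths it covers. The proof needs no matrix equation, rank-one inversion or determinant, and it invokes no theorem from the papers above. It has two steps.

1. SGD with momentum relates the error in predicting the next iterate to the error in predicting the previous one. These errors have the same limiting variance, which determines the covariance (Section 3.1).
2. The loss term, $I_1+I_2$ and $I_3+I_4$ are multiples of a single expression, evaluated at the first, second and third powers of the inverse Hessian (Section 3.2).

The first step uses a classical idea from linear prediction (Levinson, 1947; Durbin, 1960). Section 3.3 gives two further consequences, and Appendix A discusses earlier work.

## 2 Preliminaries

We set up the inference problem (Section 2.1) and the model of SGD in which the theorem holds (Section 2.2).

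### 2.1 Membership Inference

We use the framework of Sablayrolles et al. (2019). The records $z_1,\dots,z_n$ are i.i.d. Independently of them, membership bits $m_1,\dots,m_n$ are drawn i.i.d. with $\mathbb P(m_i=1)=\gamma\in(0,1)$. Training on the records with $m_i=1$ produces parameters $w\in\mathbb R^d$.

**Definition 2.1 (Membership Inference).** The optimal membership inference for $z_1$ is $\mathcal M(w,z_1)=\mathbb P(m_1=1\mid w,z_1)$.

Write $\mathcal T=\{z_2,\dots,z_n,m_2,\dots,m_n\}$. Let $p_m$ be the density of $w$ given $z_1$, $\mathcal T$ and $m_1=m$, and let $\Lambda=\ln(p_1(w)/p_0(w))$. Bayes' rule gives

$$
\mathbb P(m_1=1\mid w,z_1,\mathcal T)=\frac{\gamma p_1(w)}{\gamma p_1(w)+(1-\gamma)p_0(w)}.
$$

Averaging over $\mathcal T$, with $\sigma(u)=1/(1+e^{-u})$, we obtain

$$
\mathcal M(w,z_1)=\mathbb E_{\mathcal T}\Big[\sigma\Big(\Lambda+\ln\frac{\gamma}{1-\gamma}\Big)\Big]. \tag{1}
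$$

Throughout, $\mathbb E_{\mathcal T}$ is conditional on $(w,z_1)$, as the tower property requires.

### 2.2 Discrete-time SGD Dynamics

Let $L$ be the training loss, and let $L_{\rm tot}$ be $L$ plus an $\ell_2$ penalty of strength $\alpha\ge0$. SGD with learning rate $\lambda>0$, momentum $\mu\in[0,1)$ and batch size $S$ is

$$
h_{t+1}=\mu h_t+\nabla L_{\rm tot}(w_t)+\eta_t,\qquad w_{t+1}=w_t-\lambda h_{t+1}. \tag{2}
$$

The mini-batch noise $\eta_t$ has mean zero given the past, and all variables have finite second moments.

The theorem of Suri et al. is an identity within an approximate model of (2) near a local minimum $w^*$. They state some of the approximations as assumptions and make others during the proof. We list both kinds as assumptions, so that every later step is exact.

**Assumption 1 (Quadratic Loss).** The losses are replaced by the local models

$$
\text{(a)}\quad\nabla L_{\rm tot}(w)=(H+\alpha I)(w-w^*),\qquad
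\text{(b)}\quad L(w)=L_*+\tfrac12(w-w^*)^\top H(w-w^*),
$$

where $L_*>0$ and the Hessian $H$ is positive definite.

Part (a) is their Assumption 1, and part (b) is the Taylor expansion in their Appendix B, both without remainders. The two parts agree exactly if $\alpha=0$ or if the penalty is centered at $w^*$. For a penalty centered at the origin, (b) omits a linear term. Their formula depends on this omission, so we keep it until Proposition 3.4.

**Assumption 2 (Stationary State).** The limit $\Sigma=\lim_{t\to\infty}\operatorname{Cov}(w_t)$ exists and is finite, and the released parameters have law $\mathcal N(w^*,\Sigma)$.

This is their Assumption 2 together with the Laplace approximation in their Appendix B. Nothing is assumed about the value of $\Sigma$.

**Assumption 3 (Leading-Order Noise).** $\lim_{t\to\infty}\operatorname{Cov}(\eta_t)=\dfrac{2L_*}{S}H$.

This is the part of the noise covariance that their proof retains. They require only that $H$ be invertible, but a covariance of this form then makes $H$ positive definite.

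For completeness, we recall where this term comes from, following Ziyin et al. (2022, Section 5). Write the individual losses as $\ell_i=\frac12e_i^2$, and let $\langle\cdot\rangle$ denote the average over training records, so that $L=\langle\ell_i\rangle$. We have $\nabla\ell_i\nabla\ell_i^\top=2\ell_i\nabla e_i\nabla e_i^\top$ and $\nabla^2\ell_i=\nabla e_i\nabla e_i^\top+e_i\nabla^2e_i$. Sampling with replacement therefore gives

$$
S\operatorname{Cov}(\eta\mid w)=2L\,\nabla^2L+2\big\langle(\ell_i-L)\nabla e_i\nabla e_i^\top\big\rangle-2L\big\langle e_i\nabla^2e_i\big\rangle-\nabla L\nabla L^\top .
$$

If the $e_i$ have bounded derivatives, the second term is $o(L)$ under their hypothesis $|\ell_i-L|=o(L)$, and the third is $O(L^{3/2})$. At a minimum of $L+\frac\alpha2\|w\|^2$, the fourth is $-\alpha^2w^*w^{*\top}$. Suri et al. evaluate at $w^*$ and discard these three terms, which leaves Assumption 3.

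## 3 A Scalar Recursion is Sufficient

We first determine $\Sigma$ (Section 3.1), then obtain the optimal score (Section 3.2), and finally draw two consequences for the attack (Section 3.3). We abbreviate

$$
\beta=\frac{\lambda}{1+\mu},\qquad K=H+\alpha I,\qquad c=\frac{S(1-\mu)}{2\lambda L_*}.
$$

### 3.1 Forward and Backward Prediction

**Lemma 3.1 (Stationary Precision).** Under Assumptions 1(a), 2 and 3, $\Sigma$ is invertible and

$$
\Sigma^{-1}=c\,K(2I-\beta K)H^{-1}. \tag{3}
$$

The proof is in Appendix B. Along an eigenvector of $H$, the update rule takes the form

$$
\underbrace{x_{t+1}-rx_t}_{\text{forward error}}=-\mu\,\underbrace{(x_{t-1}-rx_t)}_{\text{backward error}}-\lambda\xi_t ,
$$

where $\xi_t$ is the noise and $r$ turns out to be the limiting correlation of consecutive iterates. If $x_t$ has limiting variance $v$, both errors have limiting variance $(1-r^2)v$. Taking variances on both sides then gives $v$.

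### 3.2 Optimal Membership Inference

The training losses without and with the target record are

$$
L_0(w)=\frac1n\sum_{i=2}^nm_i\,\ell(w,z_i),\qquad L_1(w)=L_0(w)+\frac1n\ell(w,z_1).
$$

The last assumption is Assumption 3 of Suri et al.

**Assumption 4 (Similarity at Local Minimum).** For every $z_1$ and $\mathcal T$, Assumptions 1–3 hold for $L_0$ and $L_1$, with minima $w_0^*$ and $w_1^*$ and with common values of $H$ and $L_*$.

**Theorem 3.2 (Optimal Membership-Inference Score; Suri et al., 2024).** Under Assumption 4,

$$
\mathcal M(w,z_1)=\mathbb E_{\mathcal T}\left[\sigma\left(\frac{S(1-\mu)}{2nL_*}\left(\frac{\ell(w,z_1)}{1+\mu}-\frac{I_1+I_2+I_3+I_4}{\lambda}\right)+\ln\frac{\gamma}{1-\gamma}\right)\right],
$$

where, with $g=\nabla\ell(w,z_1)$,

$$
\begin{aligned}
I_1&=\frac{1-\beta\alpha}{n}\,\|H^{-1}g\|^2, &
I_2&=2(1-\beta\alpha)\,\big(H^{-1}\nabla L_0(w)\big)^\top H^{-1}g,\\[2pt]
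I_3&=\frac{\alpha(2-\beta\alpha)}{2n}\,(H^{-1}g)^\top H^{-2}g,\quad &
I_4&=\alpha(2-\beta\alpha)\,\big(H^{-1}\nabla L_0(w)\big)^\top H^{-2}g.
\end{aligned}
$$

The proof is in Appendix C.1, and it explains the shape of the score. The precision matrix (3) is a linear combination of $H$, $I$ and $H^{-1}$. Its $H$ part gives the loss term, its $I$ part gives $I_1+I_2$, and its $H^{-1}$ part gives $I_3+I_4$.

### 3.3 Consequences for the Inverse Hessian Attack

The next two statements are not needed for Theorem 3.2. Both are proved in Appendix C.2. The first says exactly when the parameters carry more membership information than the target record's loss.

**Corollary 3.3 (When Loss Suffices).** Fix $z_1$ and $\mathcal T$, and suppose Assumption 4 holds with $w_0^*\ne w_1^*$. Then $g$ does not depend on $w$, and $\Lambda$ is a function of $\ell(w,z_1)$ if and only if $g$ is an eigenvector of $H$.

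The second restores the linear term omitted in Assumption 1(b).

**Proposition 3.4 (Exact Weight Decay).** In Assumption 4, replace 1(b) by the condition that each $L_m$ is quadratic with Hessian $H$, that $w_m^*$ minimizes $L_m+\frac\alpha2\|w\|^2$, and that $L_m(w_m^*)=L_*$. Then

$$
\Lambda=-\frac cn\,g^\top H^{-1}\big(2K^{-1}-\beta I\big)\Big(\nabla L_0(w)+\alpha w+\frac{g}{2n}\Big). \tag{4}
$$

For $\alpha=0$ the two models coincide, and so do their scores. For $\alpha>0$ the scores can differ at first order in $\alpha$, which is also the order of $I_3+I_4$. Appendix C.2 gives an example.

## 4 Conclusion

The optimal score of Suri et al. follows from a variance identity for a scalar recursion and a difference of two quadratic forms. The short proof also shows which approximation each term of the score depends on.

**Limitations.** Like the original, our proof concerns the local Gaussian model and gives no error bound for actual mini-batch training. Assumption 4 is a strong idealization: taken exactly, it makes $\ell(\cdot,z_1)$ affine and zero midway between the two minima. Lemma 3.1 does not cover noise covariances that fail to commute with $H$, which the matrix equation of Liu et al. does. We have not evaluated (4) empirically.

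### Broader Impact Statement

This paper simplifies the analysis of a published attack. A clear account of its assumptions should help auditors judge when its optimality applies.

## A Related Work

**Membership Inference.** Equation (1) and its derivation are Theorem 1 of Sablayrolles et al. (2019). Their MATT attack already compares two Gaussians with a common covariance, centered at the minima with and without the target record. That comparison is the classical linear discriminant, and we use it in Appendix C. Leino and Fredrikson (2020) also derive a Bayes-optimal white-box attack from a Gaussian model. Theorem 3.2, its assumptions, and the substitution of $H^{-1}\nabla L_m(w)$ for $w-w_m^*$ are due to Suri et al. (2024).

**SGD Dynamics.** The formula in Lemma 3.1 is known: it is Corollary 1 of Liu et al. (2021) with the leading noise term of Ziyin et al. (2022). Can et al. (2019) study the stationary covariance of the heavy-ball method through a Lyapunov equation on a doubled state space.

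**Linear Prediction.** Each eigen-coordinate of (2) is a second-order autoregression, whose stationary variance is classical. Au and Block (2026) give a recent use of that variance in optimization. Pairing forward and backward prediction errors is the idea behind the Levinson–Durbin recursion (Levinson, 1947; Durbin, 1960). Our contribution is to use these tools for a direct proof of Theorem 3.2.

## B Proof for Lemma 3.1

*Proof.* Work in an orthonormal eigenbasis of $H$. Fix a basis vector with eigenvalue $s>0$, and let $x_t$ and $\xi_t$ be the corresponding coordinates of $w_t-w^*$ and $\eta_t$. Put $r=1-\beta(s+\alpha)$ and $v=\lim_t\operatorname{Var}(x_t)$. Substituting $\lambda h_t=w_{t-1}-w_t$ in (2) gives, for $t\ge1$,

$$
x_{t+1}-rx_t=-\mu\,(x_{t-1}-rx_t)-\lambda\xi_t, \tag{5}
$$

where $\xi_t$ is uncorrelated with $x_t$ and $x_{t-1}$.

*Diagonal entries.* Let $\delta_t=\operatorname{Cov}(x_t,x_{t-1})-rv$. Taking the covariance of (5) with $x_t$ gives $\delta_{t+1}=-\mu\delta_t+o(1)$, so $\delta_t\to0$ because $\mu<1$. Hence both $x_{t+1}-rx_t$ and $x_{t-1}-rx_t$ have variance tending to $v-2r^2v+r^2v=(1-r^2)v$. Taking variances in (5) and using Assumption 3,

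$$
(1-\mu^2)(1-r^2)\,v=\lambda^2\,\frac{2L_*s}{S}. \tag{6}
$$

The right side is positive, so $v>0$ and $|r|<1$. Since $1-r^2=\beta(s+\alpha)\big(2-\beta(s+\alpha)\big)$, equation (6) reads

$$
\frac1v=c\,\frac{(s+\alpha)\big(2-\beta(s+\alpha)\big)}{s}.
$$

This proves (3) once we know that $\Sigma$ is diagonal.

*Off-diagonal entries.* Both roots of the characteristic polynomial $\zeta^2-(1+\mu)r\zeta+\mu$ of (5) lie in the open unit disk. Indeed, non-real roots have modulus $\sqrt\mu$, and a real root with $|\zeta|\ge1$ would give $(1+\mu)|r|=|\zeta|+\mu/|\zeta|\ge1+\mu$. Solutions of the noiseless recursion therefore decay geometrically. If $\psi$ is the solution with $\psi_0=0$ and $\psi_1=1$, then

$$
x_t=-\lambda\sum_{j=1}^{t-1}\psi_{t-j}\,\xi_j+o(1)\quad\text{in mean square}.
$$

Mark a second coordinate with primes. Noise terms at different times are uncorrelated, so

$$
\operatorname{Cov}(x_t,x_t')=\lambda^2\sum_{j=1}^{t-1}\psi_{t-j}\psi'_{t-j}\,\mathbb E[\xi_j\xi_j']+o(1).
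$$

The weights $\psi_k\psi'_k$ are absolutely summable, and $\mathbb E[\xi_j\xi_j']\to0$ by Assumption 3. The covariance thus tends to zero. ∎

## C Optimal Membership-Inference Score

### C.1 Proof for Theorem 3.2

*Proof.* Fix $z_1$ and $\mathcal T$, and let $G_m=\nabla L_m(w)=H(w-w_m^*)$. Since $G_1=G_0+g/n$, for every $k$ we have

$$
D_k:=n\big(G_1^\top H^{-k}G_1-G_0^\top H^{-k}G_0\big)=\tfrac1n\,g^\top H^{-k}g+2\,G_0^\top H^{-k}g. \tag{7}
$$

By Lemma 3.1, the Gaussians $p_0$ and $p_1$ have the same precision matrix,

$$
\Sigma^{-1}=c\,\big[-\beta H+2(1-\beta\alpha)I+\alpha(2-\beta\alpha)H^{-1}\big].
$$

Their normalizing constants cancel, and their exponents are $-\frac12G_m^\top H^{-1}\Sigma^{-1}H^{-1}G_m$. Therefore

$$
\Lambda=\frac cn\Big[\frac\beta2D_1-(1-\beta\alpha)D_2-\frac\alpha2(2-\beta\alpha)D_3\Big].
$$

Assumption 1(b) gives $G_m^\top H^{-1}G_m=2(L_m(w)-L_*)$, so $D_1=2\ell(w,z_1)$. The right side of (7) gives $(1-\beta\alpha)D_2=I_1+I_2$ and $\frac\alpha2(2-\beta\alpha)D_3=I_3+I_4$. Hence

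$$
\Lambda=\frac{S(1-\mu)}{2nL_*}\Big(\frac{\ell(w,z_1)}{1+\mu}-\frac{I_1+I_2+I_3+I_4}{\lambda}\Big), \tag{8}
$$

and substituting in (1) proves the theorem. ∎

### C.2 Proofs for Section 3.3

*Proof of Corollary 3.3.* Both $\ell(\cdot,z_1)$ and $\Lambda$ are affine in $w$. Their gradients are $g=nH(w_0^*-w_1^*)\neq0$ and $\Sigma^{-1}(w_1^*-w_0^*)=-\frac1n\Sigma^{-1}H^{-1}g$. So $\Lambda$ is a function of the loss exactly when $g$ is an eigenvector of $\Sigma^{-1}H^{-1}$.

On the $s$-eigenspace of $H$, this matrix acts as

$$
\frac cs\Big(1+\frac\alpha s\Big)\big(2-\beta(s+\alpha)\big).
$$

The last factor is $1+r>0$, so the product is strictly decreasing over the spectrum of $H$. The two matrices therefore have the same eigenspaces. ∎

*Proof of Proposition 3.4.* Lemma 3.1 still applies, since it does not use Assumption 1(b). Now $u_m:=w-w_m^*$ equals $K^{-1}(\nabla L_m(w)+\alpha w)$. Substituting this and (3) into $\Lambda=-\frac12(u_1-u_0)^\top\Sigma^{-1}(u_1+u_0)$ gives (4). ∎

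To see that (4) and (8) can differ, take $d=1$ and

$$
L_0(w)=\tfrac H2w^2+Kw+B,\qquad L_1(w)=\tfrac H2w^2-Kw+B,\qquad B>\tfrac H2+\alpha.
$$

The regularized minima are $w_0^*=-1$ and $w_1^*=1$, and the two losses take the same positive value there. We have $g=-2nK$, $\ell(w,z_1)=gw$ and $\nabla L_0(w)+g/(2n)=Hw$. Equation (4) gives $2cK(2-\beta K)w/H$, while the right side of (8) is $1+\alpha/H$ times this value.
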